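# MONOTONE GATES DO NOT BREAK THE $2^{\Omega(\sqrt n)}$ BARRIER FOR GRID INFERENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Tropical lower bounds for inference layers concern networks built from sums and one kind of extremum. We ask whether alternating min and max, mixed temperatures, or learned activations can avoid these bounds on bounded scores. For the cycle code of the $k\times k$ grid, they cannot, provided that every gate is nondecreasing and has fan-in at most two. Any such network with error at most $\delta k^2$ on all scores in $[0,1]$ has size $2^{\Omega(\min\{k,1/\delta\})}$, once the minimum exceeds an absolute constant. Over a fixed field, hard min-plus networks match this bound up to a constant in the exponent and a factor $k^2$. The proof combines a lifting theorem for a constant-size gadget with a planar construction whose area is quadratic in the number of gadgets. It also gives a $2^{\Omega(\sqrt n)}$ monotone lower bound for minimum-weight perfect matching in planar bipartite graphs with bounded integer weights.

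## 1 Introduction

An inference layer for a relation $\mathcal R\subseteq\Sigma^X$ receives a score for each coordinate and symbol, and returns

$$\Phi_{\mathcal R}(u)=\min_{r\in\mathcal R}\sum_{i\in X}u_{i,r_i}.\tag{1}$$

Anonymous (2026) proved that a min-plus network for the cycle code of the $k\times k$ grid needs size $2^{\Omega(k)}$. The bound survives smoothing of the min gates if the error is sublinear along every score ray. That work leaves alternating min/max architectures as a next model to study. Its argument also needs scores that are large compared with the accumulated smoothing error.

We remove both restrictions for this code. Let $S_{\rm mon}(k,\delta)$ be the least size of a network of arbitrary nondecreasing binary gates that approximates the value over $\mathbb F_q$ within $\delta k^2$ on the unit cube. When $\min\{k,1/\delta\}$ exceeds an absolute constant, we prove

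$$2^{\Omega(\min\{k,1/\delta\})}\ \le\ S_{\rm mon}(k,\delta)\ \le\ k^2q^{O(\min\{k,1/\delta\})}.\tag{2}$$

The upper bound uses only hard min and $+$. The code has length $n=2k(k-1)$, so the $2^{\Omega(\sqrt n)}$ barrier holds even with additive error $k$.

The usual tools do not reach (2). A network with max gates is no longer a minimum over parses, so rectangle covers of the code do not apply. Extension complexity gives nothing for $q=2$, because planar cut polytopes have compact formulations (Barahona, 1993).

Our proof has two parts. The first encodes an unsatisfiable orientation problem on $N$ vertices with a gadget of constant size. After a random restriction, each node of a small monotone network is controlled by subcubes of small codimension, and this forces size above $2^N$. The second part realizes the encoded problem in a grid of side $O(N)$. The gadget has only degenerate four-cycles, which allows two signals to cross in the plane at constant cost.

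## 2 Monotone Inference Networks

**Definition 1.** A *monotone network* is a finite DAG whose leaves are score literals or real constants. Each gate computes an arbitrary nondecreasing real function of at most two arguments. The size $|C|$ counts literals and gates.

This is the monotone real circuit model of Pudlák (1997). It contains $+$, min, max, positive scalars, softmin and softmax at gate-specific temperatures, and the binary regularized operators of Mensch & Blondel (2018). It also contains every nondecreasing activation, including ReLU, sigmoid and hard thresholds.

Orient the edges of the $k\times k$ grid $G_k$ arbitrarily. Its *cycle code* over $\mathbb F_q$ consists of the edge labellings with zero net outflow at every vertex. Write $\Phi_k$ for its value function (1). We use the convention $1/0=\infty$.

## 3 Cells, Frames, and Narrow Subcubes

### 3.1 An orientation problem

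There is a constant $\alpha>0$ such that, for all large even $N$, some simple 7-regular graph $Z$ on $[N]$ has the following property: every nonempty set $U$ of at most $\alpha N$ vertices spans fewer than $3|U|/2$ edges. A random regular graph has this property (Hoory et al., 2006, Section 4.6).

Number the seven edges at each vertex. A *color* declares four of them outgoing and three incoming, so there are 35 colors. An edge *agrees* if it is outgoing at one end and incoming at the other. By counting, no coloring of $Z$ makes all edges agree.

Obtain $\operatorname{cl}(I)$ from $I\subseteq[N]$ by repeatedly adding a vertex with at least two neighbors in the current set. A coloring of $I$ is *good* if it extends to a coloring of $\operatorname{cl}(I)$ in which all internal edges agree. The empty coloring is good, and restrictions of good colorings are good.

**Lemma 2.** *If $I\subseteq I'$ and $|I'|\le\alpha N/4$, every good coloring of $I$ extends to a good coloring of $I'$.*

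*Proof.* Assume $I'\ne\varnothing$. If its closure added $3|I'|$ vertices, some set of $4|I'|$ vertices would span at least $6|I'|$ edges. Hence $|\operatorname{cl}(I')|<\alpha N$.

Every nonempty subset of $U=\operatorname{cl}(I')\setminus\operatorname{cl}(I)$ therefore induces average degree below three. Order $U$ so that each vertex has at most two earlier neighbors. Each vertex of $U$ also has at most one neighbor in $\operatorname{cl}(I)$. Start from an agreeing extension to $\operatorname{cl}(I)$ and color $U$ in order. At most three directions are prescribed at each step, and some color extends them. □

### 3.2 Narrowing

Put $r=7^t$, $\Gamma=\mathbb F_r^5$, $m=|\Gamma|$, and $\gamma(s)=(s,s^2,\dots,s^5)$. The *cell* with center $c\in\Gamma$ is $\langle c\rangle=c+\gamma(\mathbb F_r)$. For $g\in\Gamma^N$, put $\langle g\rangle=\prod_v\langle g_v\rangle$.

Fix a partition of $\Gamma$ into blocks of size at most $h$, and write $[c]$ for the block of $c$. Define the subcube

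$$Q(g,I)=\{g':g'_v=g_v\text{ for }v\in I,\quad g'_v\in[g_v]\text{ for }v\notin I\}.$$

Let $f:\Gamma^N\to\mathbb R\cup\{\infty\}$ and $x\in\langle g\rangle$. The *width* $w_f(x,g)$ is the least $|I|$ such that every cell with center in $Q(g,I)$ contains a point $x'$ with $f(x')\le f(x)$.

**Lemma 3.** *Fix $h$ and take $t$ sufficiently large. For every partition, $N$, $f$ and $\epsilon>0$, a uniform center $g$ and a uniform $x\in\langle g\rangle$ satisfy*

$$\Pr[w_f(x,g)>\epsilon N]\le2^Nr^{-\epsilon N/5}.$$

**Lemma 4.** *Fix $0<\eta<1$ and $K\ge1$. Take $t$, and then $N$, sufficiently large. For any linear order on $\Gamma^N$, join each center $g$ to the first $\lfloor r^{(1-\eta)N}\rfloor$ points of $\langle g\rangle$. This bipartite graph has a vertex cover of size at most $K^{-N}m^N$.*

Both lemmas are proved in Appendix A. Together they remove every wide pair by deleting few points and few centers.

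**Proposition 5.** *Fix $h$, $K\ge1$ and $0<\epsilon<1$. Take $t$, and then $N$, sufficiently large. For every partition and every $f$, there are sets $X^0,G^0\subseteq\Gamma^N$ of density at most $K^{-N}$ such that*

$$w_f(x,g)\le\epsilon N\qquad(g\notin G^0,\ x\in\langle g\rangle\setminus X^0).\tag{3}$$

*Proof.* Put $\eta=\epsilon/10$ and $R=\lfloor r^{(1-\eta)N}\rfloor$. Order the points by increasing $f$, and apply Lemma 4 with $2K$. Let $X^0$ consist of the points in the cover. Let $G^0$ consist of the centers in the cover, together with all centers whose cell has at least $R$ points of width above $\epsilon N$. By Lemma 3, the latter have density at most $2^{N+1}r^{-\eta N}\le(2K)^{-N}$.

For a pair as in (3), $x$ comes after the first $R$ points of $\langle g\rangle$. One of those points has width at most $\epsilon N$, and its subcube also works for $x$. □

### 3.3 The gadget

Set $J=\mathbb F_{37}^2$, $h=|J|$, $K=16h$ and $\epsilon=\alpha/12$. Fix $t$ large enough for Proposition 5 and the next lemma. All of these are absolute constants.

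**Lemma 6.** *For large $t$, there are $D=\lceil m/(2h)\rceil$ disjoint blocks of $h$ centers with the following properties. Cells from one block are pairwise disjoint. The unions of the cells of two different blocks share at most one point.*

Appendix A gives the greedy construction. Index each block by $J$, and complete the partition of $\Gamma$ with singletons.

Take the bipartite graph with both sides $\mathbb Z_3^D$ and edges $(z,z+e_i)$, $1\le i\le D$. It has no four-cycle. Call its edges *boxes*, and assign the $i$th block to $(z,z+e_i)$.

A *left symbol* is a pair consisting of a left vertex and an element of $\Gamma$. Right symbols are defined likewise. A box $(z,z')$ with block $(c_j)_{j\in J}$ has *classes*

$$A_j=\{z\}\times\langle c_j\rangle,\qquad B_j=\{z'\}\times\langle c_j\rangle.$$

Identify the colors with $1,\dots,35\in\mathbb F_{37}$. When $j'-j=(\sigma,\sigma^2)$ for a color $\sigma$, call $A_j\times B_{j'}$ a *biclique of color $\sigma$*. Pairs of symbols in a biclique are *legal*, and the two symbols are *neighbors*. Each legal pair lies in exactly one biclique. Within a box, every class has a partner class of each color.

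**Lemma 7.** *Let $p\ne p'$ be left symbols and $\ell\ne\ell'$ right symbols.*

1. *If all four pairs are legal, they belong to one box. In that box, $p,p'$ share a class or $\ell,\ell'$ share a class.*
2. *If $p,p'$ share a class and both neighbor $\ell$, then $(p,\ell)$ and $(p',\ell)$ lie in the same biclique.*

*Proof.* By Lemma 6, two distinct symbols on one side lie together in at most one box. This gives part 2.

For part 1, the graph of boxes has no four-cycle, so $p,p'$ have the same vertex or $\ell,\ell'$ do. The preceding observation then forces a single box. A nonzero difference of two points $(\sigma,\sigma^2)$ determines both points. Hence the graph of classes in this box has no four-cycle either. □

A *row* $x$ assigns a left symbol to each vertex of $Z$, and a *column* $y$ assigns right symbols. A *frame* assigns a box to each vertex. A row or column *lies in* a frame if each of its symbols lies in a class of the corresponding box.

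A *site* is a set of one or two vertices of $Z$. The pair $(x,y)$ is *consistent* on a site if $(x_v,y_v)$ is legal at each of its vertices and, when the site is an edge of $Z$, the resulting colors make that edge agree.

### 3.4 Transfer to monotone networks

**Theorem 8.** *Let $N$ be even and sufficiently large. Associate score vectors $u^x$ with rows and $\bar u^y$ with columns. Suppose that every literal $\iota$ has a site such that $u^x_\iota\ge\bar u^y_\iota$ whenever $(x,y)$ is consistent on that site. If a monotone network satisfies $C(u^x)<C(\bar u^y)$ whenever $x,y$ lie in a common frame, then $|C|>2^N$.*

*Proof.* Suppose $|C|=s\le2^N$. Absorb constants into gates, and list the nodes $C_1,\dots,C_s$ in topological order.

*Choosing a frame.* Fix the $N$ left vertices, so that rows are identified with $\Gamma^N$. Put $X_1=\Gamma^N$. At stage $i$, apply Proposition 5 to the function equal to $C_i(u^x)$ on $X_i$ and to $\infty$ elsewhere. Put $X_{i+1}=X_i\setminus X^0$.

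Call a center *bad* if it belongs to $G^0$ at some stage or its cell misses $X_{s+1}$. A uniform point of a uniform cell is uniform in $\Gamma^N$, so bad centers have density at most $2sK^{-N}$. Do this for every choice of left vertices. Do the same for columns with $-C_i(\bar u^y)$, obtaining sets $Y_i$.

Choose a uniform frame. Conditional on its left vertices, its blocks are independent and uniform. Their product contains a bad left center with probability at most

$$2sK^{-N}(m/D)^N\le2\cdot4^{-N}.$$

The same bound holds on the right. Fix a frame with no bad center on either side.

Its cells on each side are indexed by $J^N$. Let $\underline C_i(j)$ be the minimum of $C_i(u^x)$ over the rows of $X_i$ in cell $j$. Let $\overline C_i(j')$ be the corresponding maximum over columns of $Y_i$. These sets are nonempty.

*Descending through the network.* Call node $i$ *live* if there are subcubes $P,P'\subseteq J^N$, fixing sets $I,I'$ of at most $\epsilon N$ coordinates, such that:

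- $\underline C_i(j)<\overline C_i(j')$ for all $j\in P$ and $j'\in P'$;
- on $I\cap I'$, the fixed classes are partners and their colors form a good coloring.

The output is live, with $I=I'=\varnothing$.

Suppose gate $i$ is live. Extend its good coloring to $I'$ by Lemma 2. Since $P$ is free on $I'\setminus I$, some $j\in P$ realizes this coloring against $P'$. Let $x$ attain $\underline C_i(j)$. For each child $a$ we have $x\in X_{a+1}$. Thus (3) gives a subcube $P_a\ni j$, fixing a set $I_a$ of at most $\epsilon N$ coordinates, on which $\underline C_a\le C_a(u^x)$.

Extend the coloring to the union of $I'$ and the sets $I_a$. This union has size at most $3\epsilon N=\alpha N/4$. Choose $j'\in P'$ realizing the extension against $j$, and let $y$ attain $\overline C_i(j')$.

Then $C_i(u^x)<C_i(\bar u^y)$. By monotonicity, some child $a$ satisfies $C_a(u^x)<C_a(\bar u^y)$. Applying (3) on the right gives a subcube $P'_a\ni j'$, fixing at most $\epsilon N$ coordinates, on which $\overline C_a\ge C_a(\bar u^y)$. The coordinates fixed by both new subcubes lie in $I_a$, where the coloring is good. Hence $a$ is live.

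We therefore reach a live literal $\iota$. Choose $j$ as above, extend the coloring to include the site of $\iota$, and choose $j'$ realizing it. The extremal $x,y$ are consistent on this site and satisfy $u^x_\iota<\bar u^y_\iota$, a contradiction. □

## 4 Instantiating the Barrier: The Grid Code

### 4.1 A planar instance

Consider a weighted bipartite graph with black and white vertices. An edge $e$ is *tight* for a potential $\pi$ if $w(e)=\pi(\text{black end})-\pi(\text{white end})$.

**Proposition 9.** *There are absolute positive integers $B,c_1$ with the following property. For every large even $N$, the grid of side $c_1N$ has a bipartite minor $H$ equipped with:*

- *an integer weight $w(e)\in[-B,B]$ and a site for each edge;*
- *a perfect matching $M^x$ for each row;*
- *a potential $\pi^y:V(H)\to[-B,B]$ for each column.*

*If $e\in M^x$ and $(x,y)$ is consistent on the site of $e$, then $e$ is tight for $\pi^y$. If $x,y$ lie in a common frame, then*

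$$\sum_{v\ {\rm black}}\pi^y(v)-\sum_{v\ {\rm white}}\pi^y(v)=w(M^x)+N.\tag{4}$$

Appendix B gives the construction. It has area $O(N^2)$ and gap $N$, and this ratio determines the dependence on accuracy.

**Theorem 10.** *There is an absolute $c>0$ such that the following holds for every prime power $q$ and all $k$, $\delta\ge0$ with $\min\{k,1/\delta\}\ge1/c$. If a monotone network satisfies $|C-\Phi_k|\le\delta k^2$ on $[0,1]^{qn}$, then*

$$|C|\ge2^{c\min\{k,1/\delta\}}.$$

*Proof.* Let $N$ be the largest even integer not exceeding $\min\{k,1/\delta\}/(64Bc_1^2)$. The grid contains $L\ge k^2/(2c_1N)^2$ disjoint models of $H$. In a model, each vertex of $H$ is a connected *branch set*, and each edge is represented by one grid edge. Orient representing edges from white to black.

Prescribe net outflow $1$ at one vertex of each white branch set, $-1$ at one vertex of each black branch set, and $0$ elsewhere. The solutions $\xi$ form a coset of the cycle code. Reorientation and translation only permute the literals at each edge, so we may assign scores directly to the values of $\xi$.

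Given a set of *enabled* edges of $H$, use the following scores in every copy.

- On edges inside a branch set, all values score $0$.
- On every other edge, the value $0$ scores $0$.
- On the representative of an enabled edge $e$, the value $1$ scores $2B+w(e)$.
- All remaining scores are $4B$.

Define $u^x$ by enabling $M^x$, and $\bar u^y$ by enabling the edges tight for $\pi^y$. An inequality $u^x_\iota<\bar u^y_\iota$ requires the corresponding edge to be in $M^x$ and not tight. Proposition 9 therefore gives the literal condition of Theorem 8.

Sending one unit along each edge of $M^x$, and completing the flow inside the branch sets, gives

$$\Phi_k(u^x)\le L\big(B|V(H)|+w(M^x)\big).$$

For the other direction, give a black branch set the charge $B+\pi^y$ and a white one the charge $B-\pi^y$. All charges lie in $[0,2B]$. Every branch set has nonzero net outflow, so any solution is nonzero on some edge of its boundary. Under $\bar u^y$, the score of such an edge is at least the total charge of the one or two branch sets it touches. If $x,y$ lie in a common frame, (4) now gives

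$$\Phi_k(\bar u^y)\ge L\big(B|V(H)|+w(M^x)+N\big).$$

Divide all scores by $4B$. They lie in $[0,1]$, and the gap is at least

$$\frac{LN}{4B}\ge\frac{k^2}{16Bc_1^2N}>2\delta k^2.$$

Hence $C(u^x)<C(\bar u^y)$, and Theorem 8 gives $|C|>2^N$. □

### 4.2 Upper bound and consequences

**Proposition 11.** *For $0\le\delta\le1$, a pure min-plus network of size $k^2q^{O(\min\{k,1/\delta\})}$ approximates $\Phi_k$ within $\delta k^2$ on the unit cube.*

*Proof.* We use a strip decomposition in the style of Baker (1994). Put $b=\lceil3/\delta\rceil$. If $b>k$, use the exact sweep trellis, which has $q^{O(k)}$ states.

Otherwise, drop the conservation constraints in grid rows $1,b+1,2b+1,\dots$. The relaxation splits into strips whose trellises have $q^{O(b)}$ states. Its value is at most $\Phi_k$.

The selected rows and the first column form a connected subgraph containing every unconstrained vertex. A relaxed optimum can therefore be repaired on this subgraph, which has at most $k^2/b+2k\le\delta k^2$ edges. Each changed edge costs at most one. □

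This completes (2).

**Corollary 12.**

1. *Fix $q$ and let $F_\beta(u)=-\beta\ln\sum_\xi\exp(-\sum_eu_{e,\xi_e}/\beta)$, summed over the grid code. When $\min\{k,1/\beta\}$ is sufficiently large, approximating $F_\beta$ within $\beta k^2$ on the unit cube requires monotone size $2^{\Omega(\min\{k,1/\beta\})}$.*
2. *For all large $n$, some planar bipartite graph on at most $n$ vertices requires monotone size $2^{\Omega(\sqrt n)}$ to compute the minimum weight of a perfect matching, even for weights in $\{0,\dots,4B\}$.*

*Proof.* For part 1, use $|F_\beta-\Phi_k|\le\beta k^2\ln q$ and Theorem 10. For part 2, use $H$, which has $O(N^2)$ vertices. Give enabled edges weight $2B+w(e)$ and the others weight $4B$. The same charges give a gap of $N$, so Theorem 8 applies. □

## 5 Related Work

The closest result is that of Anonymous (2026), which supplies the grid problem and the question about alternation. Hertrich & Stargalla (2026) prove exact exponential bounds with positive scalar gates and ask about approximation. Their circuits use one kind of extremum. Allowing both can give exponential savings on other problems (Jukna & Seiwert, 2020), so Theorem 10 cannot follow from a general simulation by min-plus networks.

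Exponential bounds for monotone real circuits go back to Pudlák (1997) and Haken & Cook (1999). Garg et al. (2020) and Lovett et al. (2022) lift resolution width to this model using index gadgets of polynomial size. Theorem 8 follows their pattern of deleting exceptional rows and columns and then descending through the DAG. The tight exponent in (2) needs a constant-size gadget that also admits planar crossings. Cavalar et al. (2025) prove a $2^{n^{1/3-o(1)}}$ monotone Boolean bound for matching in general bipartite graphs. Gurjar et al. (2016) rule out ordinary planarizing gadgets for matching. Our crossings are weighted and need to work only for the matchings and potentials that we construct.

Several ingredients adapt known ideas. Good colorings form a width strategy in the sense of Atserias & Dalmau (2008). The induction in Lemma 3 is related to Sauer–Shelah shattering and to the thickness method of Raz & McKenzie (1999). Lemma 4 uses the rank argument of Croot et al. (2017). Sampling an induced structure to obtain a removal lemma follows Fox & Lovász (2017). Lemma 13 uses a device familiar from higher Heisenberg groups: a commutator is central if it has enough different presentations.

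## 6 Discussion: Scope and Next Models

**Operator class.** Monotonicity cannot be dropped. For $q=2$, the value $\Phi_k$ is computable in polynomial time (Edmonds & Johnson, 1973). Kolman et al. (2026, Theorem 1.1) show that polynomial-time optimization over integral polytopes gives exact polynomial-size $(\max,+,-)$ circuits. Thus subtraction removes the barrier. A nonmonotone bounded deformation of min can equal subtraction on any bounded set, so Theorem 10 cannot extend to all bounded deformations either.

**Scores and relations.** The theorem concerns worst-case error, although its proof uses only a fixed finite set of score values. It makes no claim about Gaussian scores or a prescribed encoder. The constant $c$ is extremely small, so the bound is asymptotic. We do not prove a monotone bound exponential in the branchwidth of every linear code.

## 7 Conclusion

For grid inference over a fixed field, arbitrary nondecreasing binary gates save at most a constant factor in the exponent, and a factor $k^2$ in size, over hard dynamic programming on strips. This holds on bounded scores, from exact computation up to a small constant error per edge.

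## References

Anonymous. Smoothing does not compress hard structured inference. Manuscript under review, 2026.

A. Atserias and V. Dalmau. A combinatorial characterization of resolution width. *J. Comput. Syst. Sci.*, 74, 2008.

B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41, 1994.

F. Barahona. On cuts and matchings in planar graphs. *Math. Program.*, 60, 1993.

B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, and D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

E. Croot, V. Lev, and P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Ann. Math.*, 185, 2017.

J. Edmonds and E. Johnson. Matching, Euler tours and the Chinese postman. *Math. Program.*, 5, 1973.

J. Fox and L. M. Lovász. A tight bound for Green's arithmetic triangle removal lemma in vector spaces. *Adv. Math.*, 321, 2017.

A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. *Theory Comput.*, 16, 2020.

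R. Gurjar, A. Korwar, J. Messner, S. Straub, and T. Thierauf. Planarizing gadgets for perfect matching do not exist. *ACM Trans. Comput. Theory*, 8, 2016.

A. Haken and S. Cook. An exponential lower bound for the size of monotone real circuits. *J. Comput. Syst. Sci.*, 58, 1999.

C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 43, 2006.

S. Jukna and H. Seiwert. Sorting can exponentially speed up pure dynamic programming. *Inf. Process. Lett.*, 2020.

P. Kolman, M. Koreček, and H. R. Tiwary. Virtual extended formulations from efficient optimization. arXiv:2612.21167, 2026.

S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang. Lifting with sunflowers. *ITCS*, 2022.

A. Mensch and M. Blondel. Differentiable dynamic programming for structured prediction and attention. *ICML*, 2018.

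P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symb. Log.*, 62, 1997.

R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19, 1999.

A. Weil. On some exponential sums. *Proc. Natl. Acad. Sci. USA*, 34, 1948.

## A Proofs for Section 3

**Proof of Lemma 3.** All norms are $L^2$ norms, or the induced operator norms, for uniform probability measures. Put $T\phi(z)=\mathbb E_s\phi(z-\gamma(s))$.

Weil's bound says that a nontrivial additive character, summed over the values of a polynomial of degree $d$ coprime to $r$, has modulus at most $(d-1)\sqrt r$ (Weil, 1948). Hence $\|T-\mathbb E\|\le\lambda:=4/\sqrt r$.

Put $\kappa=r^{1/5}$ and $\psi_f(x)=\mathbb E[\kappa^{w_f(x,g)}\mid x]$. By Markov's inequality, it suffices to prove $\|\psi_f\|\le2^N$. We use induction on $N$. The case $N=0$ is immediate.

Write $x=(x',z)$ and $g=(g',c)$, and define

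$$f_c(x')=\min_{z'\in\langle c\rangle}f(x',z'),\qquad f_c^*(x')=\max_{c'\in[c]}f_{c'}(x').$$

Fixing the last coordinate gives $w_f(x,g)\le1+w_{f_c}(x',g')$. If $f_c^*(x')\le f(x)$, we can leave it free, which gives $w_f(x,g)\le w_{f_c^*}(x',g')$.

Fix $x'$. Let $F$ consist of the $\lceil\lambda m\rceil$ values of $z$ with smallest $f(x',z)$. Its density lies in $[\lambda,2\lambda]$. By Chebyshev's inequality for $T^*1_F$, at most a $\lambda$ fraction of cells miss $F$. Let $G$ be the union of the blocks containing the center of such a cell. Its density is at most $h\lambda$.

If $z\notin F$ and $c\notin G$, then $f_c^*(x')\le f(x',z)$. With $\phi(c)=\psi_{f_c}(x')$ and $\phi^*(c)=\psi_{f_c^*}(x')$, we obtain

$$\psi_f(x',\cdot)\le T\phi^*+\kappa(1_FT+T1_G)\phi.$$

For large $r$,

$$\|1_FT+T1_G\|\le\sqrt{2\lambda}+\sqrt{h\lambda}+2\lambda\le1/\kappa.$$

Take norms first in $z$ and then in $x'$. The induction hypothesis bounds each of the two terms by $2^{N-1}$. □

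**Proof of Lemma 4.** By König's theorem, it suffices to show that a nonempty matching of size $\mu m^N$ has $\mu\le K^{-N}$. We find a large triangular submatrix in a matrix of low rank.

*Regularization.* Pass to the subgraph induced by the matched vertices. Let $\Delta\le r^N$ be its maximum degree. If at least half the matched pairs have both degrees at most $\Delta/2^N$, pass to the subgraph induced by those pairs, update $\Delta$, and repeat.

There are at most $\log_2r$ repetitions, so at least $\mu m^N/r$ pairs remain. More than half of them have an end of degree above $\Delta/2^N$. For large $N$, the final edge set $E$ therefore satisfies

$$|E|\ge8^{-N}\mu m^N\Delta.\tag{5}$$

It also has the *initial-segment property*: if $(x,g)\in E$ and a remaining point $x'<x$ lies in $\langle g\rangle$, then $(x',g)\in E$.

*Degree profiles.* For $e=(x,g)\in E$, write $x_i=g_i+\gamma(s_i)$. For $S\subseteq[N]$, with complement $\bar S$, define:

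- $b_S(e)$, the number of edges $(x',g)$ with $x'=x$ outside $S$;
- $a_S(e)$, the number of edges $(x,g')$ with $g'=g$ outside $S$.

Let $d_i(e)$ be the largest power of 7 not exceeding $\min\{r,b_{[i]}/b_{[i-1]}\}$. Telescoping gives

$$\prod_id_i\le\min\{\Delta,r^{(1-\eta)N}\}.\tag{6}$$

For each fixed $S$, each of the following inequalities fails on at most an $8^{-N}$ fraction of $E$:

$$b_S\le112^N\prod_{i\in S}d_i,\qquad a_Sa_{\bar S}\le8^N\Delta,\qquad b_Sa_{\bar S}\ge\frac{|E|}{16^Nm^N}.\tag{7}$$

For the first, $d_i$ depends only on $g$ and $s_{\ge i}$. Given $g$ and $s_{>i}$, the ratios $b_{[i-1]}/b_{[i]}$ sum to one over the values of $s_i$ that occur. Hence $\sum_{s_i}1/d_i\le14$. Now fix $g$ and $s_{\bar S}$, and sum out the coordinates of $S$ in increasing order. The sum of $\prod_{i\in S}d_i^{-1}$ over these $b_S$ edges is at most $14^N$. Markov's inequality gives the claim.

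For the second, fix a point of degree $d$. The sum of $a_Sa_{\bar S}$ over its edges is at most $d^2\le d\Delta$, because a center is determined by its restrictions to $S$ and $\bar S$. Apply Markov's inequality again.

For the third, group the edges by $(g_S,x_{\bar S})$. There are at most $m^N$ groups. In a group, every point lies in the cell of every center, so the initial-segment property makes the group a Ferrers diagram. The edge in position $(i,j)$ has $b_Sa_{\bar S}\ge ij$. For $0<\tau\le r^N$, at most $\tau(1+N\ln r)\le2^N\tau$ positions have $ij\le\tau$. Take $\tau=|E|/(16^Nm^N)$.

At least half the edges thus satisfy (7) for every $S$. By (5), these edges also satisfy $a_S\le2^{10N}b_S/\mu$. Choose a set $E^*$ of them with a common profile $(d_i)$ and

$$|E^*|\ge\frac{|E|}{2(t+1)^N}.$$

*Sampling.* Independently choose uniform affine $\mathbb F_7$-subspaces $V_i\subseteq\mathbb F_r$ of size $r/d_i$. Retain an edge if $s_i\in V_i$ for all $i$. By (6), this has probability at least $1/\Delta$.

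Given $s_i\in V_i$, any other value belongs to $V_i$ with probability at most $1/d_i$. Condition on retaining $e\in E^*$, and sum over the set $S$ on which another edge differs from it. The expected retained degree of either end of $e$ is at most $2^{18N}/\mu$. With probability at least $1/2$, both degrees are at most $\Lambda=4\cdot2^{18N}/\mu$.

Some outcome therefore retains at least $|E^*|/(2\Delta)$ edges with both degrees at most $\Lambda$. Greedily select from them an induced matching of the retained graph. Each selection discards at most $2\Lambda^2$ candidates. For large $N$, the matching has size at least

$$\mu^3m^N\,2^{-40N}(t+1)^{-N}.\tag{8}$$

Consider the following matrix over $\mathbb F_7$:

$$M(x,g)=\prod_i\mathbf1[x_i-g_i\in\gamma(V_i)].$$

Order the induced matching by its points. If $(x,g)$ is matched and $x'<x$ is another matched point, then $M(x',g)=0$. Otherwise the initial-segment property would make $(x',g)$ a retained edge. The corresponding submatrix is triangular with unit diagonal, so (8) is a lower bound on $\operatorname{rank}M$.

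*Rank.* Identify $\Gamma$ with $\mathbb F_7^{5t}$, and let $V$ be an affine subspace of dimension $v$. Then

$$\mathbf1[z\in\gamma(V)]=\sum_{s\in V}\prod_{j=1}^{5t}\big(1-(z_j-\gamma_j(s))^6\big).$$

Each $\gamma_j$ has degree at most five in the coordinates of $s$. A polynomial of degree below $6v$ sums to zero on $V$. The displayed polynomial therefore has degree at most $30t-6v/5$ in $z$.

Substitute $z=x-c$. Every resulting monomial has degree at most $15t-3v/5$ in $x$ or in $c$. The rank of this one-coordinate matrix is thus at most twice the number of monomials of at most that degree with exponents in $\{0,\dots,6\}$. By Hoeffding's inequality, it is at most $2m\exp(-v^2/(250t))$.

By (6), the dimensions of the $V_i$ sum to at least $\eta tN$. Rank is multiplicative under tensor products, so convexity gives

$$\operatorname{rank}M\le(2m)^Ne^{-\eta^2tN/250}.$$

Comparison with (8) yields $\mu^3\le\big(2^{41}(t+1)e^{-\eta^2t/250}\big)^N$. For large $t$, this is at most $K^{-3N}$. □

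**Proof of Lemma 6.** Put $\mathcal D=\gamma(\mathbb F_r)-\gamma(\mathbb F_r)$, so $|\mathcal D|\le r^2$. Two cells meet exactly when their centers differ by an element of $\mathcal D$. Cells with distinct centers share at most one point, since a nonzero $\gamma(s)-\gamma(s')$ determines $s-s'$ and $s+s'$.

Build the blocks one center at a time. A new center must be unused. For every earlier center $c'$ of the current block, it must also avoid:

- $c'+\mathcal D+\mathcal D$;
- $c''+\mathcal D$, for every $c''$ in a completed block that meets $c'+\mathcal D$.

At most $m/2+h+2h^2r^4<m$ centers are excluded when $r$ is large.

The first condition makes the cells of a block disjoint, and prevents any cell from meeting two of them. By the second, at most one cell of a new block meets the cells of any given earlier block. These facts prove the lemma. □

## B Proof of the Planar Construction

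### B.1 Strands and moves

Fix a site $U$. A *strand* is a formal symbol $a^b$, where the *flow* $a$ is an integer function of $x_U$ and the *potential* $b$ is an integer function of $y_U$. Let $\mathcal N(a)$ be the set of $y_U$ consistent with some $x_U$ in the support of $a$. Define $\mathcal N(b)$ symmetrically.

Words of strands can be rewritten by three reversible moves:

- **Junction:** $a^b\,a'^{\,b}\leftrightarrow(a+a')^b$, and $0^b\leftrightarrow\varnothing$.
- **Priced move:** $a^b\to a^{b'}$, if $b'-b$ equals an integer constant on $\mathcal N(a)$. This constant is its *price*.
- **Fixed move:** $a^b\to a^{b'}$, if $a$ is constant.

Write $\sim$ for equivalence under these moves. The classes form a group, in which $(-a)^b$ is inverse to $a^b$. A derivation over one vertex remains valid over any site containing it.

Two further rules follow.

**(R1)** If $a$ is constant on $\mathcal N(b')$, then $a^b\sim a^{b+b'}$. To see this, split $a$ into a constant and a function vanishing on $\mathcal N(b')$. Apply a fixed move to the first part and a move of price zero to the second.

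**(R2)** If $b-b'$ is constant on $\mathcal N(a)\cap\mathcal N(a')$, then $a^b$ and $a'^{\,b'}$ commute. Priced moves take both to a common potential, where they can be merged and split in the opposite order.

Put $[a,b]_\varphi=(-a)^\varphi a^{\varphi+b}$. For a biclique $R=A\times B$ at a vertex of $U$, put $\omega_R=[1_A,1_B]_0$.

**Lemma 13.** *For every potential $\varphi$, we have $[1_A,1_B]_\varphi\sim\omega_R$. Moreover, $\omega_R$ commutes with every strand.*

*Proof.* Partition the left symbols into $A$, the other neighbors of $B$, and the rest. Let $a_1,a_2,a_3$ be the indicators of these parts. Define $b_1,b_2,b_3$ symmetrically.

We have $a_ib_{4-i}=0$ on legal pairs. For $i=1,3$, this holds by definition. For $i=2$, a counterexample would give a four-cycle contradicting Lemma 7(1).

The class of $[a,b]_\varphi$ is unchanged if we add to $b$ a function constant on $\mathcal N(a)$. By (R1), it is also unchanged if we add to $a$ a function constant on $\mathcal N(b)$. Consequently,

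$$[a_1,-b_2]_\varphi\sim[a_1,b_1]_\varphi\sim[-a_2,b_1]_\varphi\sim[-a_2,-b_3]_\varphi\sim[a_3,-b_3]_\varphi.\tag{9}$$

In a form with first entry $\pm a_i$, priced moves can add any function supported on $\{b_{4-i}=1\}$ to both potentials. All three $a_i$ occur in (9). Three such changes therefore take the base potential from $0$ to $\varphi$, proving the first claim.

Now split an arbitrary strand $a^\varphi$ into the three strands $(aa_i)^\varphi$. By (R2), the $i$th commutes with a form in (9) whose second entry is $\pm b_{4-i}$. Hence all three commute with $\omega_R$. □

For an integer function $\zeta$ on the bicliques at $v$, let $W_\zeta$ be the product, in a fixed order, of the group powers $\omega_R^{\zeta(R)}$. Lemma 13 gives $W_\zeta W_{\zeta'}\sim W_{\zeta+\zeta'}$.

For an edge $e$ of $Z$ at $v$, let $\zeta_{v,e}(R)$ be $1$ if the color of $R$ makes $e$ outgoing, and $-1$ otherwise. Call the corresponding word $W_{v,e}$ a *wire*.

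**Lemma 14.** *Over the site consisting of the vertices involved:*

1. *any two wires commute;*
2. *$\prod_{e\ni v}W_{v,e}\sim\varnothing$;*
3. *$W_{v,e}W_{v',e}\sim\varnothing$ for $e=vv'$.*

*Proof.* Part 1 follows from Lemma 13.

For a left symbol $p$ at $v$, put $\zeta_p(y)=\zeta(R)$ if $(p,y_v)\in R$, and $\zeta_p(y)=0$ if the pair is illegal. Let $1_p$ indicate $x_v=p$, and define

$$\Pi_\zeta=\prod_p(1_p)^{\zeta_p}.$$

By Lemma 7(1), $\zeta_p-\zeta_{p'}$ is constant on the common neighbors of $p,p'$. The factors therefore commute by (R2). We claim that

$$\Pi_\zeta\sim1^0\,W_\zeta.\tag{10}$$

For $\zeta=0$, merge all factors. Next compare $\zeta$ with $\zeta+1_R$, where $R=A\times B$. Move the factors with $p\in A$ to the right end. By Lemma 7(2), a single potential $\varphi$ agrees with $\zeta_p$ on $\mathcal N(1_p)$ for every $p\in A$. These factors merge to $(1_A)^\varphi$ before the change and to $(1_A)^{\varphi+1_B}$ after it. Lemma 13 gives $\Pi_{\zeta+1_R}\sim\Pi_\zeta\omega_R$. This proves (10) for all integer $\zeta$.

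Every color has four outgoing and three incoming edges, so $\sum_{e\ni v}\zeta_{v,e}\equiv1$. For this constant function, priced moves give $\Pi_1\sim1^0$. Part 2 follows from (10).

For part 3, put $\zeta=\zeta_{v,e}$ and $\zeta'=-\zeta_{v',e}$. Split $\Pi_\zeta$ into the commuting factors $(1_p1_{p'})^{\zeta_p}$, where $p'$ ranges over symbols at $v'$. Consistency implies $\zeta_p=\zeta'_{p'}$ on $\mathcal N(1_p1_{p'})$. Change each potential accordingly and merge by $p'$. Thus $\Pi_\zeta\sim\Pi_{\zeta'}$, and (10) gives $W_{v,e}\sim W_{v',e}^{-1}$. □

### B.2 Proof of Proposition 9

*The diagram.* Use $7N$ slots, each holding one wire. Starting from the empty word, create $W_{v,e}W_{v',e}$ in adjacent slots for every edge $e=vv'$. Sort the wires by their vertices, using the $7N$ rounds of odd–even transposition sort. Finally, erase the seven wires at each vertex.

Lemma 14 supplies a derivation for each creation, swap and erasure. Call these derivations *tiles*. Each has a site. Up to renaming vertices there are only constantly many identities to derive, so we use only constantly many types of tile.

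Draw the derivation with time running upward. A strand $a^b$ becomes an arc carrying flow $a(x)$, with potential $b(y)$ at both ends and price zero. A junction becomes a node. Each other move becomes a short *priced* or *fixed* arc between its two potentials. Give each arc the site of a tile that it meets.

This is a plane directed graph. Every row defines an integer circulation, and every column defines a node potential. All flows, potentials and prices are bounded in absolute value by a constant $B$.

Fixed arcs carry flow independent of $x$. If a priced arc has nonzero flow and $(x,y)$ is consistent on its site, its increase in potential equals its price.

*The gap.* Define the *area* of a word $\prod a_i^{b_i}$ to be $\sum a_i(x)b_i(y)$. On a legal pair, the area of $W_{v,e}$ is the sign that its color gives to $e$. On pairs consistent on its site, a tile $\tau$ therefore changes area by a constant $\Delta_\tau$. This constant is $-1$ for an erasure and $0$ otherwise.

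Let $P_\tau(x)$ be the sum of price times flow over the priced moves of the tile. Let $F_\tau(y)$ be the sum of flow times potential increase over its fixed moves. Junctions preserve area, so

$$P_\tau(x)+F_\tau(y)=\Delta_\tau\tag{11}$$

whenever $(x,y)$ is consistent on the site.

We claim that (11) holds for all $x,y$ in a common frame. Fix the frame and a vertex $v$ of the site. If there is a second vertex, fix a legal pair there. Consistency allows at least 15 colors at $v$.

Three points $(\sigma,\sigma^2)$ are affinely independent over $\mathbb F_{37}$. The pairs with allowed colors therefore form a connected bipartite graph on the symbols of the box. By (11), neither $P_\tau$ nor $F_\tau$ depends on its $v$-coordinate within the frame. Every symbol at the second vertex belongs to some legal pair, and the argument applies at both vertices. Both functions are thus constant on the frame, proving the claim.

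Summing over tiles gives

$$-\sum_\tau F_\tau(y)=\sum_\tau P_\tau(x)+N.\tag{12}$$

*From flows to matchings.* Replace each node by a small disc. Replace each priced arc by $B$ parallel *links* in each direction, negating the price for the reverse direction. A link from $v$ to $v'$ is a path

$$\text{black}-\text{white}-\text{black}-\text{white}.$$

Its first two vertices have the potential of $v$, and its last two have that of $v'$. The middle edge has the price as its weight, and the other edges have weight zero. The endpoints are *ports* on the two discs.

Orient each fixed arc so that its flow $a$ is nonnegative. Replace it by $a$ black ports at its tail and $a$ white ports at its head, each with the potential of its disc.

Inside each disc, join every black port to every white port by a chord, in general position. Replace each crossing by an adjacent black–white pair. Attach the two segments leading toward white ports to the new black vertex, and the other two to the new white vertex. Each of these pairs of segments is consecutive around the crossing, so the graph stays planar. All new edges have weight zero, and all new vertices have the potential of the disc. This defines $H$.

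Given $x$, use as many links as its circulation requires. A used link contributes its middle edge to $M^x$, and an unused link contributes its two outer edges. By conservation, each disc has equally many exposed black and white ports.

Match these ports by noncrossing chords, repeatedly pairing two consecutive exposed ports of opposite colors. Add the segments of these chords to $M^x$. At each unused crossing, add the edge joining its two vertices. The result is a perfect matching with

$$w(M^x)=\sum_\tau P_\tau(x).$$

Only middle edges of links can fail to be tight. Give each the site of its arc, and assign the other sites arbitrarily. The tightness assertion follows from the property of priced arcs.

In the black-minus-white potential sum, all vertices cancel in pairs except the ports of fixed arcs. These contribute $-\sum_\tau F_\tau(y)$. Equation (12) now gives (4).

*The grid minor.* There are $7N$ slots and $7N+2$ rounds. Treat an idle slot as a trivial tile. Each tile occupies at most seven adjacent slots in one round, and edges between tiles join consecutive rounds within a slot.

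The parts of $H$ inside tiles have constantly many types. Draw each type once, with vertices as disjoint rectangles and edges as disjoint rectilinear paths, all with rational corners. Let the $i$th edge crossing the top or bottom of a slot do so at a position depending only on $i$. The drawings then fit together. Scaling by a common denominator exhibits $H$ as a minor of a grid of side $c_1N$, for an absolute constant $c_1$. □
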